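# Optimal singular value shrinkage in unknown noise: finite-sample weights and the minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadakuditi's OptShrink theorem gives the limit of the best weights for the leading singular vectors of a signal-plus-noise matrix. It assumes a signal of fixed rank with distinct supercritical singular values, and bi-unitarily invariant noise with a limiting spectrum. We prove a finite-sample version for all components, any noise spectrum, any aspect ratio, and any signal whose rank is at most a small constant times the dimension.

The theorem leads to an algorithm that needs no information about the noise. Its excess error, relative to an oracle that chooses every weight, is minimax optimal up to an absolute constant. The minimax rate is the rank times the harmonic mean of the squared nearest-neighbor distances permitted among the noise singular values. We also prove the two delocalization conjectures of the OptShrink paper away from the extreme indices, and show that both are false as stated.

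## 1. Introduction

Suppose that we observe an $n\times m$ matrix, $n\le m$, of the form

$$\widetilde X=S+X,\qquad S=\sum_{j=1}^r\theta_ju_jv_j^H, \tag{1}$$

where $S$ is an unknown signal and $X$ is noise with isotropically random singular vectors. Let $\widetilde X=\sum_{i=1}^n\hat\sigma_i\hat u_i\hat v_i^H$ be a singular value decomposition (SVD), with $\hat\sigma_1\ge\dots\ge\hat\sigma_n$. Shrinkage estimators of $S$ keep the observed singular vectors and replace the singular values by weights.

Nadakuditi [10, Theorem 2.1] showed that the optimal weight of the $i$-th component satisfies

$$w_i^{\rm opt}\longrightarrow-2\frac{D_\mu(\rho_i)}{D'_\mu(\rho_i)},\qquad \rho_i=D_\mu^{-1}(1/\theta_i^2), \tag{2}$$

almost surely. Here $\mu$ is the limiting singular value distribution of $X$, the ratio $n/m$ tends to $c$, and

$$D_\mu(z)=\Big[\int\frac{z\,d\mu(s)}{z^2-s^2}\Big]\Big[c\int\frac{z\,d\mu(s)}{z^2-s^2}+\frac{1-c}{z}\Big].$$

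The theorem assumes that $r$ is fixed, that the $\theta_j$ are fixed and distinct, that $\|X\|\to b=\max\operatorname{supp}\mu$, and that $\theta_i^2>1/D_\mu(b^+)$. The OptShrink algorithm estimates (2) from the data. It is proved consistent when the number of supercritical $\theta_j$ is known.

### 1.1. Denoising by reweighting every component

For $w\in\mathbb R^n$, let $\mathrm{SE}(w)=\|S-\sum_{i=1}^nw_i\hat u_i\hat v_i^H\|_F^2$. The matrices $\hat u_i\hat v_i^H$ are orthonormal. Hence the minimizer and the excess error, which we call the *regret*, are

$$w_i^{\rm opt}=\Re(\hat u_i^HS\hat v_i),\qquad \mathrm{Reg}(w):=\mathrm{SE}(w)-\mathrm{SE}(w^{\rm opt})=\|w-w^{\rm opt}\|^2. \tag{3}$$

This oracle may use all $n$ components, with weights of either sign. In [10], the comparison with an oracle that uses all components is conditional on two conjectures. We ask how small the regret can be made when nothing is known about $S$ beyond a bound on its rank, and the noise spectrum is unknown.

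### 1.2. Form of the optimal weights at finite size

The formula $-2D/D'$ remains accurate for any observed singular value that is sufficiently isolated from the noise spectrum. That singular value may lie above the spectrum, below it or inside a gap, and its distance to the spectrum may tend to zero. In the other direction, a singular value that is crowded by its neighbors carries little signal, and the crowding can be measured from $\widetilde X$.

### 1.3. The cost of not knowing the noise

A randomly oriented signal plus invariant noise is itself invariant noise. So if the noise singular values are allowed to be sparse somewhere, an informative component can hide among them. We show that this ambiguity determines the minimax regret.

### 1.4. Contributions

Theorem 2.1 extends (2) to finite matrices, with error bounds and with no assumption on the singular values of $S$ or $X$. Theorem 2.4 is an oracle inequality for a data-driven rule. Theorem 2.6 gives the matching lower bound.

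In related work, optimal shrinkers for white noise and fixed rank were derived by Shabalin and Nobel [13] and by Gavish and Donoho [6], and Ding [4] obtained rates. Su and Wu [15] proved rates and delocalization for fixed rank and separable noise with a square-root edge, and gave a data-driven extension of OptShrink. Donoho, Gavish and Romanov [5] found the optimal hard threshold for fixed rank and an unknown limiting noise law.

For growing rank, Huang [9] analyzed outliers at a fixed distance from the spectrum in Hermitian models. Shmalo [14] treats outlier values and singular subspaces in rectangular models, allowing repeated signal strengths. Our Corollary 2.2 is close to these results, and is included to show that Theorem 2.1 contains (2). That non-leading components can be informative was pointed out in [11] and exploited for rank one by Chen, Liu and Ma [3]. The high-rank estimators of [2, 12] require the noise law.

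To our knowledge, neither a finite-sample oracle inequality for an arbitrary unknown noise spectrum nor the minimax regret was previously known.

Section 2 states the results and the algorithm, and Section 3 discusses them. Sections 4–7 contain the proofs.

## 2. Main results and a new algorithm

### 2.1. Setup and notation

Matrices are real or complex. The law of $X$ is invariant under left and right multiplication by unitary matrices (orthogonal matrices in the real case). Its singular values $d_1\ge\dots\ge d_n$ are arbitrary and may be random. We write $L=d_1$.

The signal $S=U\Theta V^H$ is deterministic, with $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_r)$ and $\theta_1\ge\dots\ge\theta_r\ge0$. Thus $r\ge1$ is only an upper bound on the rank. We put $\ell=r+\log n$ and fix an integer $k$ with

$$C_0\,\ell\le k\le n/C_0, \tag{4}$$

where $C_0$ is a sufficiently large absolute constant. The letters $C,C_1,c_1$ and the constants in $O(\cdot)$ are also absolute, except in statements about limits.

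For a finite list $\Lambda$ of nonnegative numbers and $z\ge0$ not in $\Lambda$, define

$$\Phi_\Lambda(z)=\sum_{\lambda\in\Lambda}\frac z{z^2-\lambda^2},\qquad \Psi_\Lambda(z)=-\Phi_\Lambda'(z)=\sum_{\lambda\in\Lambda}\frac{z^2+\lambda^2}{(z^2-\lambda^2)^2}.$$

For $z>0$, define also

$$D_\Lambda(z)=\frac{\Phi_\Lambda(z)}{nm}\Big(\Phi_\Lambda(z)+\frac{m-n}z\Big),\qquad 
W_\Lambda(z)=\begin{cases}-2D_\Lambda(z)/D_\Lambda'(z)&\text{if }D_\Lambda(z)>0,\\0&\text{otherwise,}\end{cases}$$

and set $W_\Lambda(0)=0$. We omit the subscript when $\Lambda=(d_1,\dots,d_n)$. Then $D$ is the $D$-transform of the empirical noise spectrum.

Isolation from the noise spectrum is measured by

$$t(z)=\min_j|z-d_j|,\qquad t_i=t(\hat\sigma_i),\qquad N_i=t_i^2\,\Psi(\hat\sigma_i),$$

with $N_i=0$ if $t_i=0$. Roughly, $N_i$ is the effective number of noise singular values that contribute to $\Psi(\hat\sigma_i)$.

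The observable counterparts omit a window around the index $i$:

$$\Lambda_i=(\hat\sigma_j:|j-i|>k),\qquad\widehat\Psi_i=\Psi_{\Lambda_i}(\hat\sigma_i),\qquad\widehat W_i=W_{\Lambda_i}(\hat\sigma_i). \tag{5}$$

If $\hat\sigma_i\in\Lambda_i$, we set $\widehat\Psi_i=\infty$ and $\widehat W_i=0$.

All our finite-sample upper bounds hold on one event $\Omega$, constructed in Lemma 4.2, with

$$\mathbb P(\Omega)\ge1-n^{-3}.$$

They hold for every choice of the SVD of $\widetilde X$.

### 2.2. Theoretical results

**Theorem 2.1 (Weights at finite size).** *On $\Omega$, the following hold for every $1\le i\le n$.*

*a) If $N_i\ge C_1\ell$, then*

$$|w_i^{\rm opt}-W(\hat\sigma_i)|\le C\sqrt{\frac\ell{N_i}}\;\min\{|W(\hat\sigma_i)|+t_i,\ L\}.$$

*b) If $N_i\ge C_1k$, then*

$$|w_i^{\rm opt}-\widehat W_i|\le C\Big(\sqrt{\frac\ell{N_i}}+\frac k{N_i}\Big)\min\{|\widehat W_i|+t_i,\ L\}.$$

*c) With no condition on $N_i$,*

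$$\frac{\|S\hat v_i\|^2}n+\frac{\|S^H\hat u_i\|^2}m\le\frac8{\widehat\Psi_i}.$$

Part a) recovers (2) and extends it to every sublinear rank.

**Corollary 2.2 (Large matrix limit).** *Let $r=o(n)$ and $n/m\to c\in[0,1]$. Suppose that, almost surely, the empirical law of the $d_j$ converges weakly to a compactly supported $\mu$ and $d_1\to b=\max\operatorname{supp}\mu$. Let $i=i_n\le r$ satisfy $\theta_i\to\theta<\infty$, with $\theta^2>1/D_\mu(b^+)$. Then, almost surely,*

$$\hat\sigma_i\to\rho=D_\mu^{-1}(1/\theta^2),\qquad w_i^{\rm opt}\to-2D_\mu(\rho)/D_\mu'(\rho).$$

Part c) is an observable certificate of delocalization. It has the following consequence.

**Corollary 2.3 (Delocalization).** *If $d_j-d_{j+1}\le\Delta$ for all $j<n$, then on $\Omega$, for $r<i\le n-r$,*

$$\sum_{j=1}^r\theta_j^2\Big(\frac{|v_j^H\hat v_i|^2}n+\frac{|u_j^H\hat u_i|^2}m\Big)\le144\,k\Delta^2 .$$

### 2.3. A new algorithm and its regret

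> **Algorithm 1.** Input: $\widetilde X$, the rank bound $r$, and a window size $k$ satisfying (4).
>
> 1. Compute the SVD of $\widetilde X$ and the quantities (5).
> 2. Give component $i$ the score $s_i=\widehat\Psi_i\widehat W_i^2/n$, with $s_i=0$ if $\widehat\Psi_i=\infty$. Call $i$ a *candidate* if $s_i\ge k/n$.
> 3. Order the candidates by increasing $\widehat\Psi_i$. Accept the longest initial segment whose scores sum to at most $3r$.
> 4. Set $\hat w_i=\widehat W_i$ for accepted $i$, and $\hat w_i=0$ otherwise. Return $\sum_i\hat w_i\hat u_i\hat v_i^H$.

For a leading component, $\widehat W_i$ is the OptShrink weight computed after removing the top $i+k$ singular values. The new ingredients are the moving window and the budget in step 3. The cost after the SVD is $O(n^2)$.

The regret is controlled by one functional of the noise spectrum. Let

$$\kappa_j(t)=\frac1n\sum_{l=1}^n\frac1{(d_j-d_l)^2+t^2},\qquad
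\tau(X)=\max_j\sup_{0<t\le L}\frac1{\kappa_j(t)+\frac nk\,t^2\kappa_j(t)^2}, \tag{6}$$

with $\tau(0)=0$.

**Theorem 2.4 (Oracle inequality).** *On $\Omega$, Algorithm 1 satisfies*

$$\mathrm{Reg}(\hat w)\le C\,r\,\tau(X).$$

The bound does not involve the $\theta_j$. They may be repeated, critical or arbitrarily large.

**Corollary 2.5 (Asymptotic optimality).** *Suppose that, almost surely, the empirical law of the $d_j$ converges weakly to a compactly supported $\mu$ and $\max_j\operatorname{dist}(d_j,\operatorname{supp}\mu)\to0$. Suppose also that*

$$\int\frac{d\mu(s)}{(x-s)^2}=\infty\qquad\text{for every }x\in\operatorname{supp}\mu .$$

*If $k=o(n)$ satisfies (4), then $\mathrm{Reg}(\hat w)/r\to0$ almost surely, for every sequence of signals of rank at most $r$.*

The integral condition is the analogue, at every point of the support, of the assumption $D_\mu'(b^+)=-\infty$ in [10].

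### 2.4. The minimax regret

Let $\omega:[0,1]\to[0,\infty)$ be concave and nondecreasing, with $\omega(1)>0$. Call a matrix *admissible* if it has two properties:

- Its operator norm is at most $\omega(1)$.
- For every $k\le j\le n$, each singular value has at least $j$ singular values within distance $\omega(j/n)$. We count with multiplicity and include the value itself.

This is only a lower bound on local density, at resolution $k$. Atoms and gaps are allowed. Put

$$\delta_j=\omega\Big(\frac{\max(j,k)}n\Big),\qquad\tau_\omega=\Big(\frac1n\sum_{j=1}^n\delta_j^{-2}\Big)^{-1}. \tag{7}$$

A *weighting rule* is a measurable map $\widetilde X\mapsto w\in\mathbb R^n$, used with a measurable choice of SVD.

**Theorem 2.6 (Minimax regret).** *Assume (4).*

*a) For every signal of rank at most $r$ and every almost surely admissible invariant noise, Algorithm 1 satisfies $\mathrm{Reg}(\hat w)\le C\,r\,\tau_\omega$ with probability at least $1-n^{-3}$.*

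*b) For every weighting rule, there are a signal of rank at most $r$ and an almost surely admissible invariant noise for which $\mathrm{Reg}(w)\ge r\,\tau_\omega/160^2$ with probability at least $1/3$.*

The rule in b) may depend on $\omega$. Algorithm 1 does not, so it attains the minimax rate for all $\omega$ simultaneously.

## 3. Discussion and extensions

### 3.1. Rates and a threshold for learnability

For $\omega(p)=p^a$, Theorem 2.6 gives the following minimax regret, up to constants depending on $a$.

| Exponent | Minimax regret |
|---|---|
| $1/2<a\le1$ | $r\,(k/n)^{2a-1}$ |
| $a=1/2$ | $r/\log(n/k)$ |
| $0<a<1/2$ | $r$ |

Square-root edges correspond to $a=2/3$. With $k\asymp\ell$, the rate for that class is $r\,((r+\log n)/n)^{1/3}$.

For fixed $\omega$ and $k=o(n)$, we have $1/\tau_\omega\to\int_0^1\omega(p)^{-2}dp$. So regret $o(r)$ is attainable uniformly over the class **if and only if this integral diverges**.

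### 3.2. Outliers close to an edge

Near a regular square-root upper edge of order one, with $m\asymp n$, one has $\Phi\asymp n$ and $\Psi\asymp nt^{-1/2}$ at distance $t$. Whenever these relations hold, Theorem 2.1-a) gives an error of order $\sqrt{\ell/n}\,t^{-1/4}$ for a weight of order $\sqrt t$. It applies down to $t\asymp(\ell/n)^{2/3}$.

### 3.3. Extensions

We have not computed $C_0$, and we report no simulations. The lower bound concerns weighting rules and the worst case over a class, so a particular noise law may permit a faster rate. The upper bound depends on the rank bound supplied rather than on the true rank. We do not treat the missing-data model of [10].

## 4. Proof of Theorem 2.1 and Corollary 2.2

As in [1, 9], we express the observed singular vectors through the resolvent of the noise. The constants in this section do not depend on $C_0$, provided that it is large enough.

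We begin with elementary facts about a nonempty list $\Lambda$. We have

$$\Phi_\Lambda(z)=\tfrac12\sum_{\lambda,\pm}(z\mp\lambda)^{-1},\qquad\Psi_\Lambda(z)=\tfrac12\sum_{\lambda,\pm}(z\mp\lambda)^{-2},$$

and termwise comparison gives

$$\tfrac12\sum_\lambda(z-\lambda)^{-2}\le\Psi_\Lambda(z)\le\sum_\lambda(z-\lambda)^{-2},\qquad|\Phi_\Lambda(z)|\le z\Psi_\Lambda(z). \tag{8}$$

For $z>0$ put

$$\widetilde\Phi_\Lambda=\Phi_\Lambda+\frac{m-n}z,\qquad\widetilde\Psi_\Lambda=\Psi_\Lambda+\frac{m-n}{z^2},\qquad x=\frac{\Phi_\Lambda}{\Psi_\Lambda},\qquad y=\frac{\widetilde\Phi_\Lambda}{\widetilde\Psi_\Lambda}.$$

Then $|x|\le z$, and $y$ is a weighted mean of $x$ and $z$. Logarithmic differentiation of $D_\Lambda$ gives

$$W_\Lambda=\frac{2xy}{x+y}\ \text{ if }xy>0,\qquad W_\Lambda=0\ \text{ otherwise},\qquad|W_\Lambda|\le z. \tag{9}$$

If $z>\max\Lambda$, then $x$ is a weighted mean of the numbers $z(z^2-\lambda^2)/(z^2+\lambda^2)\ge z-\lambda$. In that case

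$$z-\max\Lambda\le x\le W_\Lambda\le y\le z,\qquad\Phi_\Lambda\ge|\Lambda|/z,\qquad\Psi_\Lambda\ge|\Lambda|/z^2. \tag{10}$$

Since $S$ has rank at most $r$, Weyl's inequalities [8, Theorem 3.3.16] give

$$\hat\sigma_{j+r}\le d_j,\qquad d_{j+r}\le\hat\sigma_j\qquad(1\le j\le n-r). \tag{11}$$

**Lemma 4.1.** *Fix $i$ and let $z=\hat\sigma_i$.*

*a) If $\nu\ge1$ elements of $\Lambda_i$ lie within distance $s$ of $z$, then at least $\nu+k/2$ of the $d_j$ do. In particular, every element of $\Lambda_i$ is at distance at least $t_i$ from $z$.*

*b) Let $f$ be defined on $\{\lambda\ge0:|\lambda-z|\ge t_i\}$, monotone on each side of $z$, and bounded in absolute value by $B$. Then*

$$\Big|\sum_{\lambda\in\Lambda_i}f(\lambda)-\sum_jf(d_j)\Big|\le12kB.$$

*Proof.* By (11), the numbers of $\hat\sigma_j$ and of $d_j$ in any interval differ by at most $2r$. If $[z-s,z+s]$ contains an element of $\Lambda_i$, it also contains $k+1$ of the omitted $\hat\sigma_j$. Since $2r\le k/2$, this proves a).

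The numbers of elements of $\Lambda_i$ and of $d_j$ in any interval differ by at most $2r+2k+1\le3k$. On each side of $z$, the superlevel sets of the positive and negative parts of $f$ are intervals. Integrating over the level proves b). ∎

In particular, when $t_i>0$ and $z=\hat\sigma_i$,

$$|\Phi_{\Lambda_i}(z)-\Phi(z)|\le12k/t_i,\qquad|\widehat\Psi_i-\Psi(z)|\le12k/t_i^2. \tag{12}$$

We now construct $\Omega$. Enlarging the probability space if necessary, write $X=O_1[\operatorname{diag}(d)\ \ 0]\,O_2^H$, where $O_1,O_2$ are Haar distributed and $O_1,O_2,d$ are independent. We condition on $d$.

For vectors $a$ and $b$ of lengths $n$ and $m$, let $a(j)$ and $b(j)$ denote the coordinates of $O_1^Ha$ and $O_2^Hb$. For $j\le n$, let $\xi_j^H$ be the row of length $2r$ formed by joining the $j$-th rows of $\sqrt n\,O_1^HU$ and $\sqrt m\,O_2^HV$.

If $a\in\operatorname{range}U$ and $b\in\operatorname{range}V$, set $g=(U^Ha/\sqrt n,\,0)$ and $h=(0,\,V^Hb/\sqrt m)$. Then, for $j\le n$,

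$$a(j)=\xi_j^Hg,\quad b(j)=\xi_j^Hh,\quad g^Hh=0,\quad\alpha:=\|g\|^2=\frac{\|a\|^2}n,\quad\beta:=\|h\|^2=\frac{\|b\|^2}m. \tag{13}$$

For $f\in\mathbb R^n$ define

$$Q(f)=\sum_{j\le n}f_j(\xi_j\xi_j^H-I),$$

and put $E(z)=\sqrt{\ell\,\Psi(z)}+\ell/t(z)$. Functions of $d$ are taken entrywise.

**Lemma 4.2.** *There is an event $\Omega$ of probability at least $1-n^{-3}$ on which the following hold.*

*a) For every interval of indices $J$ with $|J|\ge k/2$, we have $\|Q(\mathbf 1_J)\|\le|J|/2$.*

*b) For every $b\in\operatorname{range}V$,*

$$\Big|\sum_{j>n}|b(j)|^2-\beta(m-n)\Big|\le C\beta\big(\sqrt{\ell(m-n)}+\ell\big).$$

*c) For every $z\ge0$ with $t=t(z)>0$, and for both signs,*

$$\Big\|Q\Big(\frac1{z\mp d}\Big)\Big\|\le CE(z),\quad\Big\|Q\Big(\frac1{(z\mp d)^2}\Big)\Big\|\le\frac{CE(z)}t,\quad\Big\|Q\Big(\frac d{(z\mp d)^2}\Big)\Big\|\le\frac{CLE(z)}t.$$

*Proof.* We use Bernstein's inequality [17, Theorem 2.8.2] in the following form. If the $Z_j$ are independent and centered, with subexponential norms bounded by an absolute constant, then

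$$\Big|\sum_j f_jZ_j\Big|\le C(\sqrt s\,\|f\|_2+s\|f\|_\infty)$$

with probability at least $1-2e^{-s}$.

*A fixed vector $f$.* Fix a unit vector $e=(e',e'')$ of length $2r$. The sequence $(\xi_j^He)_{j\le n}$ has the law of

$$\|e'\|\frac{\sqrt n\,\gamma_j}{\|\gamma\|}+\|e''\|\frac{\sqrt m\,\gamma_j'}{\|\gamma'\|},$$

where $\gamma,\gamma'$ are independent standard Gaussian vectors of lengths $n,m$. So $e^HQ(f)e$ is a combination, with coefficients at most one, of

$$\frac n{\|\gamma\|^2}\sum_{j\le n}(f_j-\bar f)(|\gamma_j|^2-1),\qquad
\frac m{\|\gamma'\|^2}\sum_{j\le m}(f_j-\bar f')(|\gamma'_j|^2-1),\qquad
\frac{\sqrt{nm}}{\|\gamma\|\|\gamma'\|}\sum_{j\le n}f_j\Re(\bar\gamma_j\gamma_j').$$

Here $f$ is extended by zero, and $\bar f,\bar f'$ are its averages over $n$ and $m$ coordinates. Centering does not increase $\|f\|_2$ and at most doubles $\|f\|_\infty$.

By (4) and the chi-square lower tail, the three prefactors are at most $2$ outside an event of probability $2e^{-20\ell}$. Apply Bernstein's inequality to each sum with $s=20\ell$.

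The unit sphere has a $1/4$-net with at most $9^{4r}\le e^{9r}$ points. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net [17, Sections 4.2 and 4.4]. Hence

$$\|Q(f)\|\le C(\sqrt\ell\,\|f\|_2+\ell\|f\|_\infty) \tag{14}$$

outside an event of probability $8e^{9r-20\ell}\le8n^{-20}$.

Applying (14) to the at most $n^2$ index intervals gives a). The same argument for the second sum alone, with the indicator of $\{j>n\}$ in place of $f$, gives b).

*Uniformity in $z$.* For real $z\notin\{d_j\}$, let $\pi_j(z)=t(z)/(z-d_j)$. Then $\|\pi(z)\|_\infty=1$. The domain is covered by at most $2n$ intervals, on each of which $t(z)$ is affine. On each interval every $\pi_j$ is a ratio of affine functions with no pole, so it is monotone. The integer vector $\lfloor n\pi(z)\rfloor$ therefore takes at most $2n^2+1$ values there.

It follows that there is a set of at most $6n^3$ points $z'$ such that every $z$ satisfies $\|\pi(z)-\pi(z')\|_\infty\le1/n$ for one of them. Impose (14) on $\pi(z')$, $\pi(z')^2$ and $(d/L)\pi(z')^2$ at each such point. The last vector is omitted if $L=0$.

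By a), $\|\sum_j\xi_j\xi_j^H\|\le2n$, and hence $\|Q(f)\|\le3n\|f\|_\infty$ for all $f$. Also $\|\pi(z')\|_2\le2\|\pi(z)\|_2$. So for every $z$, each of the three vectors $f=\pi(z),\ \pi(z)^2,\ (d/L)\pi(z)^2$ satisfies

$$\|Q(f)\|\le C(\sqrt\ell\,\|\pi(z)\|_2+\ell).$$

For $z\ge0$ we have $t(-z)\ge t(z)$ and $\|\pi(\pm z)\|_2\le t(\pm z)\sqrt{2\Psi(z)}$. Dividing by $t(\pm z)$ or its square gives c).

We used at most $20n^3$ events, which gives the stated probability. ∎

From now on we work on $\Omega$. Fix $i$, drop it from the notation, and write $z=\hat\sigma_i$, $w=w_i^{\rm opt}$, $a=S\hat v$ and $b=S^H\hat u$. Define $\alpha,\beta$ by (13). Adding and subtracting the equations $\widetilde X\hat v=z\hat u$ and $\widetilde X^H\hat u=z\hat v$ in coordinates gives

$$(z\mp d_j)\big(\hat u(j)\pm\hat v(j)\big)=a(j)\pm b(j)\quad(j\le n),\qquad z\hat v(j)=b(j)\quad(j>n). \tag{15}$$

The bounds of Lemma 4.2 are uniform, so it does not matter that $z,a,b$ depend on $X$.

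**Proof of Theorem 2.1-c).** The idea that nearby noise singular values force delocalization is sketched in the last section of [10].

Let $\nu(s)$ be the number of elements of $\Lambda_i$ within distance $s$ of $z$, and let $J_s=\{j:|d_j-z|\le s\}$. Lemmas 4.1-a) and 4.2-a) give

$$\sum_{j\in J_s}|a(j)+b(j)|^2\ge\tfrac12(\alpha+\beta)\,\nu(s)\qquad(s>0).$$

Integrate against $2s^{-3}ds$. By (15), terms with $d_j=z$ vanish, and the left side integrates to at most $\sum_{j\le n}|\hat u(j)+\hat v(j)|^2\le4$. By (8), $\int_0^\infty2s^{-3}\nu(s)\,ds\ge\widehat\Psi_i$. Hence $\alpha+\beta\le8/\widehat\Psi_i$, including when $\widehat\Psi_i=\infty$. ∎

**Proof of Theorem 2.1-a) and b).** We treat both parts together. For a), let $\Lambda=(d_j)$ and $\varepsilon=\sqrt{\ell/N}$. For b), let $\Lambda=\Lambda_i$ and $\varepsilon=\sqrt{\ell/N}+k/N$. Taking $C_1$ large makes $\varepsilon$ small. In both cases, using (12) for b),

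$$E(z)=O(\varepsilon t\Psi),\qquad\Phi_\Lambda=\Phi+O(\varepsilon t\Psi),\qquad\Psi_\Lambda=\Psi\,(1+O(\varepsilon)). \tag{16}$$

*Step 1: the first $n$ coordinates.* By (13), (15) and Lemma 4.2-c),

$$\sum_{j\le n}\big(|\hat u(j)|^2+|\hat v(j)|^2\big)=\frac12\sum_{j,\pm}\frac{|a(j)\pm b(j)|^2}{(z\mp d_j)^2}=(\alpha+\beta)\Psi_\Lambda\,(1+O(\varepsilon)). \tag{17}$$

The left side lies in $[1,2]$, so

$$1-C\varepsilon\le(\alpha+\beta)\Psi_\Lambda\le2+C\varepsilon. \tag{18}$$

Solving (15) gives

$$\hat u(j)=\frac12\sum_\pm\frac{a(j)\pm b(j)}{z\mp d_j},\qquad\hat v(j)=\frac12\sum_\pm\frac{b(j)\pm a(j)}{z\mp d_j}.$$

Since $g^Hh=0$, Lemma 4.2-c), (16) and (18) yield

$$w=\Re\sum_{j\le n}\overline{a(j)}\,\hat u(j)=\alpha\Phi_\Lambda+O(\varepsilon t),\qquad\Re\sum_{j\le n}\overline{b(j)}\,\hat v(j)=\beta\Phi_\Lambda+O(\varepsilon t). \tag{19}$$

We next prove that

$$|w-W_\Lambda|\le C\varepsilon(|W_\Lambda|+t). \tag{20}$$

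If $z\le\varepsilon t$, this follows from (19), because $|\alpha\Phi_\Lambda|\le z\alpha\Psi_\Lambda\le3z$ and $|W_\Lambda|\le z$. So assume $z>\varepsilon t$.

*Step 2: the last $m-n$ coordinates.* Let $\beta_0=\sum_{j>n}|b(j)|^2$. By (15), $\beta_0\le z^2$. By (18), $\beta\ell\le C\ell/\Psi\le C\varepsilon^2t^2$. Lemma 4.2-b) then gives

$$|\beta_0-\beta(m-n)|\le C\big(\varepsilon t\sqrt{\beta(m-n)}+\varepsilon^2t^2\big).$$

As $\varepsilon t<z$, this implies first that $\beta(m-n)\le Cz^2$, and then that $\beta_0=\beta(m-n)+O(\varepsilon tz)$.

These coordinates contribute $\beta_0/z$ to $w=\Re(b^H\hat v)$, and $\beta_0/z^2$ to $\|\hat u\|^2+\|\hat v\|^2=2$. Set $p=\alpha\Psi_\Lambda/2$ and $q=\beta\widetilde\Psi_\Lambda/2$. With $x,y$ as in (9), equations (17) and (19) become

$$w=2px+O(\varepsilon t),\qquad w=2qy+O(\varepsilon t),\qquad p+q=1+O(\varepsilon+\varepsilon t/z). \tag{21}$$

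*Step 3: eliminating $p$ and $q$.* The number $(p+q)W_\Lambda$ lies between $2px$ and $2qy$. If $xy\le0$, this holds because $W_\Lambda=0$. If $xy>0$, it holds because

$$(p+q)W_\Lambda=\frac y{x+y}\,2px+\frac x{x+y}\,2qy .$$

Hence $w=(p+q)W_\Lambda+O(\varepsilon t)$. Now (21) and $|W_\Lambda|\le z$ give (20).

If $z\le2L$, then $t\le L$ and $|W_\Lambda|+t\le3L$, so (20) proves the claim.

*Step 4: the case $z>2L$.* It remains to show that $|w-W_\Lambda|\le C\varepsilon L$. Here $t=z-L$, so (21) applies. By (11) we have $i\le r$ and $\max\Lambda\le L$. So (10) gives $x,y\in[z-L,z]$.

By (20) and (21), $2px=W_\Lambda+O(\varepsilon z)$, and the same holds for $2qy$. Thus

$$p=\frac y{x+y}+O(\varepsilon),\qquad q=\frac x{x+y}+O(\varepsilon). \tag{22}$$

Define

$$\Gamma_\Lambda=\sum_{\lambda\in\Lambda}\frac{2z\lambda^2}{(z^2-\lambda^2)^2}=\Psi_\Lambda\,(z-x)=\widetilde\Psi_\Lambda\,(z-y).$$

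By (15) and Lemma 4.2-c),

$$z-w=\Re(\hat u^HX\hat v)=\frac14\sum_{j,\pm}\pm\frac{d_j|a(j)\pm b(j)|^2}{(z\mp d_j)^2}=\frac{\alpha+\beta}2\,\Gamma+O(\varepsilon L).$$

In case b), Lemma 4.1-b) gives $|\Gamma_\Lambda-\Gamma|\le CkL^2/z^3$, since both lists lie in $[0,L]$. Replacing $\Gamma$ by $\Gamma_\Lambda$ therefore costs $O(\varepsilon L)$. In both cases,

$$z-w=p(z-x)+q(z-y)+O(\varepsilon L).$$

Since $z-x$ and $z-y$ lie in $[0,L]$, (22) shows that the right side is $z-W_\Lambda+O(\varepsilon L)$. ∎

To locate the leading singular values, we use a rectangular form of the counting argument in [9].

**Lemma 4.3.** *Let $z>L$ and $\epsilon(z)=CE(z)/\Phi(z)$, and suppose that $\epsilon(z)<1$. On $\Omega$, for $i\le r$,*

$$\theta_i\sqrt{D(z)}\,(1-\epsilon(z))>1\ \Rightarrow\ \hat\sigma_i>z,\qquad\theta_i\sqrt{D(z)}\,(1+\epsilon(z))\le1\ \Rightarrow\ \hat\sigma_i\le z.$$

*Proof.* Put

$$H=\begin{pmatrix}0&X\\X^H&0\end{pmatrix},\quad A=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix},\quad B=\begin{pmatrix}U&0\\0&V\end{pmatrix},\quad R=B^H(z-H)^{-1}B .$$

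The number of $\hat\sigma_j>z$ is the number of negative eigenvalues of $z-H-BAB^H$. Since $z-H\succ0$, this equals the number of eigenvalues of $R^{1/2}AR^{1/2}$ that exceed $1$.

In the notation (13), the quadratic form of $R$ at $(U^Ha,V^Hb)$ is

$$\frac12\sum_{j\le n,\pm}\frac{|a(j)\pm b(j)|^2}{z\mp d_j}+\frac1z\sum_{j>n}|b(j)|^2
=\alpha\Phi+\beta\widetilde\Phi+O\Big((\alpha+\beta)E(z)+\frac{\beta\sqrt{\ell m}}z\Big).$$

We have $\widetilde\Phi\ge\max(\Phi,m/z)$. Also $\Phi^2\le n\Psi$ by Cauchy–Schwarz, so $\sqrt{\ell/m}\le E(z)/\Phi$. Thus

$$(1-\epsilon)R_0\preceq R\preceq(1+\epsilon)R_0,\qquad R_0=\operatorname{diag}\big(\tfrac\Phi nI_r,\tfrac{\widetilde\Phi}mI_r\big).$$

With $T=R^{1/2}R_0^{-1/2}$ we have $R^{1/2}AR^{1/2}=\sqrt D\,TAT^H$. Ostrowski's theorem [7, Theorem 4.5.9] states that the $i$-th eigenvalue of $TAT^H$ is that of $A$ times a number between the extreme eigenvalues of $T^HT$. These lie in $[1-\epsilon,1+\epsilon]$, and the $i$-th largest eigenvalue of $A$ is $\theta_i$. ∎

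**Proof of Corollary 2.2.** Take $k=\lceil C_0\ell\rceil$. By the Borel–Cantelli lemma, $\Omega$ holds for all large $n$ almost surely. Locally uniformly on $(b,\infty)$, we have $D\to D_\mu$, $D'\to D_\mu'$ and $\epsilon(z)\to0$.

Since $D_\mu$ is strictly decreasing, Lemma 4.3 applied on either side of $\rho$ gives $\hat\sigma_i\to\rho$. Then $N_i$ is of order $n$ by (10), and Theorem 2.1-a) gives the limit of the weight. ∎

## 5. Proof of Theorem 2.4 and Corollary 2.5

Suppose first that $L=0$. Every nonzero $\hat\sigma_i$ then has $\widehat W_i=\hat\sigma_i$ and a score in $[1/2,1]$, so the algorithm returns $S$.

Assume now that $L>0$, and write $\tau=\tau(X)$ and $w_i=w_i^{\rm opt}$. Taking $t=L$ in (6) gives

$$\tau\ge kL^2/(2n). \tag{23}$$

Let $\alpha_i=\|S\hat v_i\|^2/n$, $\beta_i=\|S^H\hat u_i\|^2/m$ and $\chi_i=\|U^H\hat u_i\|^2$. Then

$$w_i^2\le n\alpha_i\chi_i,\qquad\sum_i\chi_i=r. \tag{24}$$

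Call $i$ *isolated* if $N_i\ge Mk$, where $M$ is a large absolute constant and $C_0\ge4M$. For such $i$,

$$\sqrt{\ell/N_i}+k/N_i\le2M^{-1/2}\sqrt{k/N_i}.$$

Put $\zeta_i=(k/\widehat\Psi_i)^{1/2}$. By Theorem 2.1-b), (16) and (18), we can fix $M$ so that every isolated $i$ satisfies

$$|w_i-\widehat W_i|\le0.01\sqrt{k/N_i}\,|\widehat W_i|+0.02\,\zeta_i,\qquad 0.9\le(\alpha_i+\beta_i)\widehat\Psi_i\le2.1,\qquad\tfrac12\le\frac{\widehat\Psi_i}{\Psi(\hat\sigma_i)}\le2. \tag{25}$$

An isolated $i$ is a candidate exactly when $|\widehat W_i|\ge\zeta_i$.

If $\hat\sigma_i>2L$, then (10) gives $N_i\ge n/4$ and $s_i\ge1/8$. Such an index is therefore an isolated candidate. By (11) there are at most $r$ of them.

*Step 1: if $i$ is not isolated, then $\widehat\Psi_i\ge c_1n/\tau$.* We may assume that $\widehat\Psi_i<\infty$. Write $z=\hat\sigma_i$. Since $i$ is not isolated, $z\le2L$ and $t_i\le L$.

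At least $n/2$ elements of $\Lambda_i$ lie in $[0,L]$, so $\widehat\Psi_i\ge n/(16L^2)\ge k/L^2$. By (12), $t_i^2\widehat\Psi_i\le(M+12)k$. Hence $\eta=\max(t_i,\zeta_i)$ satisfies

$$0<\eta\le L,\qquad k\le\eta^2\widehat\Psi_i\le(M+12)k.$$

Let $d_j$ be a noise singular value nearest to $z$. Using $|z-d_j|\le\eta$, Lemma 4.1-b) and (8), we get

$$n\kappa_j(\eta)\le3\sum_l\frac1{(z-d_l)^2+\eta^2}\le3\Big(2\widehat\Psi_i+\frac{12k}{\eta^2}\Big)\le42\,\widehat\Psi_i .$$

Therefore

$$\frac1\tau\le\kappa_j(\eta)\Big(1+\frac{n\eta^2\kappa_j(\eta)}k\Big)\le\frac{C\widehat\Psi_i}n,$$

as claimed.

Let $G=\{i:\widehat\Psi_i<c_1n/\tau\}$. By Step 1, every index in $G$ is isolated.

*Step 2: indices outside $G$.* Theorem 2.1-c) and (24) give $\sum_{i\notin G}w_i^2\le8r\tau/c_1$. For accepted $i$ we have $\hat w_i^2=ns_i/\widehat\Psi_i$, so the budget gives $\sum_{i\notin G}\hat w_i^2\le3r\tau/c_1$. These indices contribute at most $Cr\tau$ to the regret.

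*Step 3: every candidate in $G$ is accepted.* For such a candidate, (25) gives $|w_i|\ge0.97|\widehat W_i|$. By (24) and (25),

$$s_i\le\frac{\widehat\Psi_i\,\alpha_i\chi_i}{0.97^2}\le3\chi_i .$$

These scores sum to at most $3r$. The candidates in $G$ precede all other candidates in the ordering, so all of them are accepted.

*Step 4: the error on $G$.* By Theorem 2.1-b), the indices with $\hat\sigma_i>2L$ contribute at most $CrL^2k/n$. This is at most $Cr\tau$ by (23).

Let $G'$ be the set of remaining indices in $G$. Applying (25) separately to candidates and to non-candidates gives

$$(\hat w_i-w_i)^2\le C\frac k{N_i}w_i^2+C\zeta_i^2\qquad(i\in G'). \tag{26}$$

Consider the first term. Put $K_i=\Psi(\hat\sigma_i)/n$, and let $d_j$ be nearest to $\hat\sigma_i$. By (8) and the triangle inequality, $K_i\ge\kappa_j(t_i)/4$. Also $0<t_i\le L$ and $N_i=nt_i^2K_i\ge k$. So (24) and (25) give

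$$\frac k{N_i}w_i^2\le\frac{C\chi_i}{\frac nkt_i^2K_i^2}\le\frac{2C\chi_i}{K_i+\frac nkt_i^2K_i^2}\le32C\,\tau\chi_i .$$

The sum over $G'$ is $O(r\tau)$.

For the second term, (25) gives $\zeta_i^2\le2k(\alpha_i+\beta_i)$. Let $V'$ be the matrix with columns $\hat v_i$, $i\in G'$. Then $SV'=\widetilde XV'-XV'$ has rank at most $r$ and norm at most $3L$. Hence $\sum_{G'}\|S\hat v_i\|^2\le9rL^2$. The same bound holds for $\sum_{G'}\|S^H\hat u_i\|^2$. By (23),

$$\sum_{i\in G'}\zeta_i^2\le36\,rL^2k/n\le72\,r\tau .$$

Summing (26) completes the proof of Theorem 2.4. ∎

**Proof of Corollary 2.5.** As $\eta\downarrow0$, the continuous functions $x\mapsto\int((x-s)^2+\eta^2)^{-1}d\mu(s)$ increase to infinity on $\operatorname{supp}\mu$. By compactness they do so uniformly.

For fixed $\eta$, the corresponding empirical integrals converge uniformly on compact sets. So for any $A$ there is an $\eta>0$ such that, almost surely, $\min_j\kappa_j(\eta)\ge A$ for large $n$. It follows that $\kappa_j(t)\ge A$ for $t\le\eta$.

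For $\eta\le t\le L$ we have $\frac nkt^2\kappa_j(t)^2\ge n\eta^2/(4kL^4)$, which tends to infinity because $L$ stays bounded. Thus $\tau(X)\to0$ almost surely. Theorem 2.4 and the Borel–Cantelli lemma finish the proof. ∎

## 6. Proof of Theorem 2.6

**Part a).** By Theorem 2.4, it suffices to show that $\tau(X)\le32\tau_\omega$ for admissible $X$.

Fix $j$ and $0<t\le L$. Write $\kappa=\kappa_j(t)$ and $J=\#\{l:\delta_l\le t\}$. The $l$-th nearest singular value to $d_j$ is within distance $\delta_l$, so

$$n\kappa\ge\sum_l\frac1{\delta_l^2+t^2}\ge\frac J{2t^2}+\frac12\sum_{l>J}\delta_l^{-2}. \tag{27}$$

Suppose that $J\ge1$. Then $J\ge k$. Also $\delta_{\min(J+1,n)}\ge t$, because $\delta_n=\omega(1)\ge L$. Since $\omega(p)/p$ is nonincreasing, $\delta_l\ge t\max(l,k)/(2J)$ for $l\le J$. Therefore

$$\sum_{l\le J}\delta_l^{-2}\le\frac{8J^2}{kt^2}\le\frac{32n^2t^2\kappa^2}k,$$

where the last step uses (27). This bound is trivial if $J=0$. Adding the terms with $l>J$ gives $1/\tau_\omega\le2\kappa+32\frac nkt^2\kappa^2$, as required.

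**Part b).** We use the two-hypothesis method; see [16, Chapter 2]. Let $s=\sqrt{\tau_\omega}/20$ and $\delta=\delta_k$. By (7),

$$\tau_\omega\le\min\{n\delta^2/k,\ \omega(1)^2\}.$$

We first construct an admissible invariant noise $X$ and a number $\theta$ with the following property. For any $S=\theta UV^H$ of rank $r$, with probability at least $1-n^{-3}$,

$$\widetilde X\text{ is admissible}\qquad\text{and}\qquad w_i^{\rm opt}\ge s/4\quad(i\le r). \tag{28}$$

If $s\le\delta$, take $X=0$ and $\theta=s$. Then (28) holds surely.

Suppose that $s>\delta$, and put $\eta=\delta/10$. Then

$$2\sqrt{k/n}\le\eta/s\le1/10 .$$

Let $X$ be invariant with singular values

$$d_j=(s-\delta_j/5)_+ .$$

Thus $d_1=\dots=d_k=s-2\eta$ and $d_n=0$. A nonnegative concave function is subadditive, so

$$|d_j-d_l|\le\tfrac15\,\omega(|j-l|/n). \tag{29}$$

For each $j$ and each $p\le n$, at least $p$ indices $l$ satisfy $|j-l|<p$. Hence $X$ is admissible.

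*Estimates near $s$.* Let $|z-s|\le\eta$. Then $\eta\le t(z)\le3\eta$, and $z-d_j\ge\delta_j/10$ whenever $d_j>0$. By (8) and (10),

$$\frac n{z^2}\le\Psi(z)\le\frac n{z^2}+\frac{100n}{\tau_\omega}\le\frac{2n}{s^2},\qquad\Phi(z)\ge\frac nz .$$

For large $C_0$, it follows that

$$W(z)\ge\frac{\Phi(z)}{\Psi(z)}\ge\frac s3,\qquad t(z)^2\Psi(z)\ge k,\qquad\epsilon(z)\le C\Big(\sqrt{\frac\ell n}+\frac{\ell s}{n\eta}\Big)\le\frac\eta{4s}. \tag{30}$$

*The leading components.* Take $\theta=D(s)^{-1/2}$. The function $z\sqrt{D(z)}$ is nonincreasing for $z>L$, because $z\Phi(z)$ is. Hence

$$\theta\sqrt{D(s-\eta)}\ge\frac s{s-\eta},\qquad\theta\sqrt{D(s+\eta)}\le\frac s{s+\eta}.$$

On $\Omega$, Lemma 4.3 and (30) give $|\hat\sigma_i-s|\le\eta$ for all $i\le r$. For these $i$ we have $N_i\ge C_0\ell$ and $t_i\le s/3\le W(\hat\sigma_i)$. Theorem 2.1-a) then gives $w_i^{\rm opt}\ge s/4$.

*Admissibility of $\widetilde X$.* We have just shown that $|\hat\sigma_j-d_j|\le3\eta$ for $j\le r$. For $j>r$, (11) and $d_n=0$ give $d_{\min(j+r,n)}\le\hat\sigma_j\le d_{j-r}$. By (29), $|\hat\sigma_j-d_j|\le2\eta$.

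So whenever $p\ge k$ and $|j-l|<p$,

$$|\hat\sigma_j-\hat\sigma_l|\le6\eta+\delta_p/5\le\delta_p .$$

Also $\hat\sigma_1\le1.1s\le\omega(1)$. This proves (28).

*Two explanations of the same data.* Draw $U$ and $V$ uniformly and independently of each other and of $X$. Then $\widetilde X=\theta UV^H+X$ is invariant. Let $X'$ have the law of $\widetilde X$ conditioned on being admissible. Admissibility depends only on singular values, so $X'$ is an admissible invariant noise.

Given a rule $w$, let $\mathcal E$ be the event (28), and let $\mathcal F=\{\|w(\widetilde X)\|\ge s\sqrt r/8\}$. One of $\mathcal E\cap\mathcal F$ and $\mathcal E\setminus\mathcal F$ has probability at least $1/3$.

In the first case, use the signal $0$ and the noise $X'$. Then $w^{\rm opt}=0$, and the regret is at least $rs^2/64$ with probability at least $1/3$.

In the second case, $\|w-w^{\rm opt}\|\ge s\sqrt r/4-s\sqrt r/8$ on $\mathcal E\setminus\mathcal F$. By Fubini's theorem, some deterministic signal $\theta UV^H$, with the noise $X$, gives regret at least $rs^2/64$ with probability at least $1/3$.

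Finally, $rs^2/64=r\tau_\omega/160^2$. ∎

## 7. Proof of Corollary 2.3 and the delocalization conjectures

Let $r<i\le n-r$. By (4), at least $k$ indices $j$ satisfy both $r<j\le n-r$ and $k<|j-i|\le2k$. For each of them, (11) gives

$$|\hat\sigma_i-\hat\sigma_j|\le(2k+2r)\Delta\le3k\Delta .$$

By (8), $\widehat\Psi_i\ge1/(18k\Delta^2)$. Theorem 2.1-c) now gives Corollary 2.3. ∎

The conjectures in [10] concern a fixed number of fixed positive $\theta_j$, of which $r_{\rm eff}$ are supercritical. Both assume $D'_\mu(b^+)=-\infty$. Up to logarithmic factors, they make the following assertions about the overlaps $|u_j^H\hat u_i|$ and $|v_j^H\hat v_i|$ when $m\asymp n$.

- **Edge conjecture.** If all noise spacings are $O(n^{-2/3})$, the overlaps are $O(n^{-1/6})$ for each fixed $i>r_{\rm eff}$.
- **Bulk conjecture.** If all noise spacings are $O(n^{-1})$, the overlaps are $O(n^{-1/2})$ for every $i>r_{\rm eff}$.

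With $k=O(\log n)$, Corollary 2.3 bounds the overlaps by $O(\Delta\sqrt{n\log n})$. This proves both conjectures for $r<i\le n-r$. At the remaining indices they can fail. In both examples below, $m=n$ and $r=1$.

**The bulk conjecture fails at $i=n$.** This example is a lower outlier of the kind studied in [1]. Let $X$ be a Haar unitary matrix. All spacings vanish, $\mu$ is the point mass at $1$, and $r_{\rm eff}=1$.

We have $X^H\widetilde X=I+\theta(X^Hu_1)v_1^H$ and $v_1^HX^Hu_1\to0$ almost surely. This matrix is the direct sum of an identity and a $2\times2$ block that converges, in a suitable orthonormal basis, to $\left(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\right)$. Therefore

$$\hat\sigma_n\to\rho=\tfrac12\big(\sqrt{\theta^2+4}-\theta\big)\in(0,1).$$

Here $N_n\ge n/2$, so Theorem 2.1-a) gives

$$w_n^{\rm opt}\to\frac{\rho(\rho^2-1)}{\rho^2+1}<0 .$$

Since $|w_n^{\rm opt}|\le\theta|u_1^H\hat u_n||v_1^H\hat v_n|$, the overlaps do not tend to zero. The example also shows that reweighting only the leading components cannot match the oracle (3).

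**The edge conjecture fails at $i=1$.** Let $q=\lceil n^{9/10}\rceil$ noise singular values equal $2$, and let the others be the $n-q$ quantiles of the quarter-circle law on $[0,2]$. The spacings are $O(n^{-2/3})$, and $\mu$ is the quarter-circle law, for which $D_\mu(2^+)=1$ and $D_\mu'(2^+)=-\infty$. Take $\theta=1/2$, so that $r_{\rm eff}=0$.

At $z=2+t$ with $t=q/(8n)$, we have $\Phi\ge q/(2t)=4n$, and so $\theta\sqrt D\ge2$. By (10), $\Psi\le\Phi/t$, which gives $\epsilon(z)=O(\sqrt{\ell/q})\to0$. Lemma 4.3 shows that $t_1>q/(8n)$ on $\Omega$ for large $n$.

Moreover, $N_1\ge q/2$ and $W(\hat\sigma_1)\ge t_1$. Theorem 2.1-a) therefore gives $w_1^{\rm opt}\ge n^{-1/10}/16$. The conjecture would force $w_1^{\rm opt}=O(n^{-1/3})$ up to logarithmic factors.
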